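# A Simple Stability Proof for a Data-Based Policy on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the guarantees of Rosolia, Zhang and Borrelli for their data-based policy. The setting is a deterministic linear system with convex constraints, and finitely many stored feasible trajectories that end at the origin with zero input. From every state in the convex hull of the data, the policy is feasible at all times. If the stage cost is nonnegative, vanishes at the zero state-input pair and is positive at nonzero states, then the origin is exponentially stable on that hull. If the stage cost is also convex, then the interpolated cost-to-go bounds the closed-loop cost. The original proof of asymptotic stability imports the continuity of a parametric linear program and Lyapunov's theorem. Ours uses neither. It rests on the observation that the samples of positive cost selected by the policy never contain the origin in their convex hull. Changing one step gives the corresponding result for terminal sets.

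## I. Introduction

Interpolating between known admissible inputs is a classical way to control a constrained linear system. Gutman and Cwikel interpolate inputs assigned to the vertices of an invariant polytope [1]. Jones and Morari use barycentric interpolation to approximate explicit predictive controllers [2]. In Learning Model Predictive Control (LMPC), the points and their costs come from earlier executions of the task [3], [4]. Rosolia, Zhang and Borrelli [5] observed that the same data define a policy that needs no model. One writes the current state as the cheapest convex combination of stored states, and applies that combination of the stored inputs. For linear systems with convex constraints and a convex positive definite cost, their main result [5, Propositions 1–3] gives recursive feasibility, asymptotic stability and a cost bound.

The proof in [5] shifts the optimal multipliers along the stored trajectories to show that the interpolated cost $Q$ decreases. This descent inequality is well understood. It is derived from convex hulls of epigraphs in [6], and related vertex conditions are used in [7] to design control Lyapunov functions. Its consequence for the cost is a general fact of dynamic programming, see [8], where stability is left as a separate question. Indeed, descent does not imply stability (Section V-B). To obtain stability, [5] takes the continuity of $Q$ from the theory of parametric programming [9] and then applies Lyapunov's theorem.

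In this paper we remove both of these tools. Since the data are finite, we can replace them with two constants. The first is the least ratio between the stage cost and the norm of a nonzero stored state. The second is the least nonzero distance from the origin to a convex hull of stored states. They bound $Q$ from below and above by multiples of the norm, so the descent inequality becomes a contraction. The stability proof has three short steps, cites no theorem and contains no limiting argument. Under weaker hypotheses on the cost than those of [5], it gives an explicit exponential rate on the convex hull of the data.

The policy, the feasibility argument and the descent inequality are not ours. The upper bound on $Q$ could also be deduced from parametric programming or from Hoffman's error bound [10], and its qualitative form follows from the semicontinuity theorem of Gale, Klee and Rockafellar [11]. Distances between hulls of subsets, and representations that move as little weight as possible, are familiar from the analysis of Frank–Wolfe methods [12], [13]. Our contribution is a direct argument for this policy that needs none of those results.

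Section II states the problem, and Section III recalls the policy in the form we use. Section IV contains the whole proof. Section V shows by example that its main hypotheses are needed, and the Appendix treats terminal sets.

## II. Problem Formulation

We study the linear system
$$x_{t+1}=Ax_t+Bu_t \tag{1}$$
with constraints $x_t\in\mathcal X\subseteq\mathbb R^n$ and $u_t\in\mathcal U\subseteq\mathbb R^d$, and stage cost $h:\mathcal X\times\mathcal U\to\mathbb R$. The controller does not know $A$ and $B$. We write $|\cdot|$ for the Euclidean norm.

The data are finitely many trajectories of (1), each of finite length. For $j=0,\dots,M$, trajectory $j$ consists of the pairs $(x^j_k,u^j_k)$ with $k=0,\dots,T_j$. We call each pair a *sample*, and we call the last sample of each trajectory *final*.

We number all samples by one index $i=1,\dots,N$. If sample $i$ is the pair $(x_k^j,u_k^j)$, we denote its state by $\bar x_i$ and its input by $\bar u_i$. Its successor state, stage cost and cost-to-go are
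$$\bar x_i^+=A\bar x_i+B\bar u_i,\qquad h_i=h(\bar x_i,\bar u_i),\qquad J_i=\sum_{l=k}^{T_j}h(x_l^j,u_l^j).$$

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are convex, every sample lies in $\mathcal X\times\mathcal U$, and every final sample equals $(0,0)$.

**Remark 1.** This is Assumption 1 of [5] as it is used in the proofs there, together with the convexity of the constraints announced in the abstract of [5]. That paper also tests a local variant of the policy on a nonlinear vehicle. It states no theorem for that variant, and we do not treat it.

## III. Proposed Approach

This section recalls the safe set, the $Q$-function and the policy of [4], [5]. Our approach is to regard each stored state together with its cost-to-go as one point of $\mathbb R^{n+1}$.

### A. Safe Set

The *convex safe set* is
$$\mathcal{CS}=\operatorname{Conv}\{\bar x_1,\dots,\bar x_N\}.$$
A *weight vector* is a vector $\lambda\in\mathbb R^N$ with nonnegative entries that sum to one. It *represents* $x$ if $\sum_i\lambda_i\bar x_i=x$.

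### B. Q-function

The *$Q$-function* is the value of the linear program
$$Q(x)=\min\Big\{\sum_i\lambda_iJ_i:\ \lambda\text{ represents }x\Big\}. \tag{2}$$
This program is feasible exactly when $x\in\mathcal{CS}$. Its feasible set is compact, so the minimum is then attained. Equivalently,
$$Q(x)=\min\{q:(x,q)\in\mathcal D\},\qquad \mathcal D=\operatorname{Conv}\{(\bar x_i,J_i):1\le i\le N\}. \tag{3}$$

### C. Data-Based Policy

At a state $x\in\mathcal{CS}$, the policy picks a minimizer $\lambda$ of (2) and applies
$$u=\sum_i\lambda_i\bar u_i. \tag{4}$$
Ties may be broken arbitrarily, and differently at each time. By linearity, the next state is
$$x^+=Ax+Bu=\sum_i\lambda_i\bar x_i^+. \tag{5}$$

## IV. Properties

We now prove feasibility, stability and the cost bound. Throughout, $x_t$ and $u_t$ denote the state and input of system (1) under policy (4).

**Proposition 1 (Feasibility).** *Under Assumption 1, if $x_0\in\mathcal{CS}$, then for all $t\ge0$ program (2) is feasible at $x_t$, and $x_t\in\mathcal X$ and $u_t\in\mathcal U$.*

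*Proof.* Each $\bar x_i^+$ is a stored state: it is the next state of the same trajectory, or the origin if sample $i$ is final. By (5), $x\in\mathcal{CS}$ therefore implies $x^+\in\mathcal{CS}$. Convexity of the constraints gives $\mathcal{CS}\subseteq\mathcal X$ and $u\in\mathcal U$. ∎

**Assumption 2.** The stage cost is nonnegative, $h(0,0)=0$, and $h(x,u)>0$ whenever $x\ne0$.

Under Assumptions 1–2 we have $J_i\ge h_i\ge0$, and hence $Q\ge0$. Final samples have $J_i=0$, and $J_i=0$ forces $\bar x_i=0$.

If $\mathcal{CS}=\{0\}$, the state stays at the origin by Proposition 1, and stability is trivial. Otherwise let $J_{\max}=\max_iJ_i$ and define
$$c=\min_{i:\ \bar x_i\ne0}\frac{h_i}{|\bar x_i|},\qquad \gamma=\min_{P}\ \operatorname{dist}(0,P),\qquad L=\frac{J_{\max}}{\gamma}, \tag{6}$$
where $P$ ranges over the convex hulls of nonempty sets of stored states with $0\notin P$. Both $c$ and $\gamma$ are minima of finitely many positive numbers, so they are positive.

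**Proposition 2 (Convergence).** *Under Assumptions 1–2, with $\mathcal{CS}\neq\{0\}$, we have $0<c\le L$, and for all $x_0\in\mathcal{CS}$ and $t\ge0$,*
$$|x_t|\le\frac Lc\Big(1-\frac cL\Big)^t|x_0|. \tag{7}$$
*In particular, the origin is asymptotically stable on $\mathcal{CS}$, the domain of the policy.*

*Proof.* Fix $x\in\mathcal{CS}$ and a minimizer $\lambda$ of (2).

*Step 1: descent.* Each point $(\bar x_i^+,J_i-h_i)$ lies in $\mathcal D$. It is the point of the next sample, or the point $(0,0)$ of sample $i$ itself if that sample is final. Averaging these points with the weights $\lambda$ gives $(x^+,\,Q(x)-\sum_i\lambda_ih_i)\in\mathcal D$. By (3),
$$Q(x^+)\le Q(x)-\sum_i\lambda_ih_i. \tag{8}$$

*Step 2: lower bound.* Since $h_i\ge c|\bar x_i|$ for every $i$, the triangle inequality gives
$$\sum_i\lambda_ih_i\ge c|x|. \tag{9}$$

*Step 3: upper bound.* We claim that
$$Q(x)\le L|x|. \tag{10}$$
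Let $S=\{i:\lambda_i>0,\ J_i>0\}$ and $p=\sum_{i\in S}\lambda_i$. Then $Q(x)\le pJ_{\max}$, so we may assume $p>0$. Samples with $J_i=0$ have zero state, so $x/p$ lies in $P=\operatorname{Conv}\{\bar x_i:i\in S\}$.

This hull does not contain the origin. Otherwise, some weight vector $\alpha$ supported in $S$ represents $0$. For small $\varepsilon>0$ we could subtract $\varepsilon\alpha$ from $\lambda$ and put the freed weight $\varepsilon$ on a final sample. The result would still represent $x$, at a cost lower by $\varepsilon\sum_i\alpha_iJ_i>0$, contradicting optimality. Hence $|x|/p\ge\gamma$, and $Q(x)\le pJ_{\max}\le L|x|$.

Together with $Q(x^+)\ge0$, the three steps give
$$c|x|\le Q(x)\le L|x|,\qquad Q(x^+)\le Q(x)-c|x|\le\Big(1-\frac cL\Big)Q(x).$$
Any nonzero $x\in\mathcal{CS}$ shows that $c\le L$. Iterating, we get $c|x_t|\le Q(x_t)\le(1-c/L)^tL|x_0|$. ∎

**Proposition 3 (Cost).** *Under Assumptions 1–2, if $h$ is convex and $x_0\in\mathcal{CS}$, then*
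$$\sum_{t=0}^\infty h(x_t,u_t)\le Q(x_0).$$

*Proof.* Convexity gives $h(x,u)\le\sum_i\lambda_ih_i$. Inequality (8), whose proof also applies when $\mathcal{CS}=\{0\}$, then gives $h(x_t,u_t)\le Q(x_t)-Q(x_{t+1})$. Sum over $t$ and use $Q\ge0$. ∎

Propositions 1–3 contain Propositions 1–3 of [5]. The stage cost there is continuous, convex, positive for $x\ne0$, and satisfies $h(0,u)=0$ for all $u\in\mathcal U$, so it meets our hypotheses. We do not use continuity, and we use convexity of $h$ only for the cost bound. We also admit the cost $|x|^2+|u|^2$, which appears in the double integrator example of [5] although it violates the condition $h(0,u)=0$.

## V. Examples

The first example illustrates the bounds and the role of a convex cost. The second shows that Step 3 cannot be omitted. Both are unconstrained.

### A. Example I: Single Integrator

Let $x_{t+1}=x_t+u_t$ and $h(x,u)=\max\{|x|/2,|u|\}$. Store one trajectory, with states $2,1,0$ and inputs $-1,-1,0$. The costs-to-go are $2,1,0$, so $Q(x)=x$ on $[0,2]$ and every representation is optimal. Here $c=1/2$, $\gamma=1$ and $L=2$, and (7) reads $|x_t|\le4(3/4)^t|x_0|$.

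Suppose that ties are broken by using only the states $2$ and $0$. Then $u_t=-x_t/2$ and $x_t=2^{-t}x_0$. From $x_0>0$ the origin is never reached, and the total cost is exactly $Q(x_0)$.

Now take the minimum-time cost, equal to $1$ for $x\ne0$ and to $0$ for $x=0$. The numbers $h_i$ are unchanged, so the policy and (7) are unchanged. The cost of the same closed-loop trajectory is now infinite. Thus convexity cannot be dropped from Proposition 3.

### B. Example II: Infinitely Many Trajectories

Let $x_{t+1}=u_t$ in $\mathbb R^2$ and $h(x,u)=|x|$. Put $b=(0,1)$ and $a_m=(1/m,1/m^2)$. For every integer $m\ge1$, store the trajectory with states $a_m,b,0$ and inputs $b,0,0$. The facts about individual samples used in Steps 1 and 2 still hold, with $c=1$.

The affine function $y\mapsto y_2-2y_1/m+1/m^2$ vanishes at $a_m$ and is positive at every other stored state. Hence $a_m$ is represented only by its own sample, and the policy sends it to $b$. Since $a_m\to0$ and $|b|=1$, the origin is unstable. A proof of stability must therefore use more than descent, and finiteness of the data cannot simply be dropped.

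## VI. Conclusions

We have given an elementary proof of the guarantees of [5] for linear systems with convex constraints and finitely many stored trajectories ending at the origin. Averaging the successors of the samples gives feasibility and descent, and hence the cost bound for a convex nonnegative stage cost. For a positive definite stage cost, one exchange of weights bounds $Q$ by a multiple of the norm. This replaces the appeals to parametric programming and Lyapunov theory, and it gives an exponential rate on the convex safe set.

## Appendix

Here we prove the terminal set version of the result [5, Propositions 4–6]. Let $\mathcal X_F$ be the convex hull of the states of the final samples, and let $|x|_F=\operatorname{dist}(x,\mathcal X_F)$. The following assumptions replace Assumptions 1–2. They are implied by those of the Appendix of [5], again with convex constraints.

**Assumption 3.** The sets $\mathcal X$ and $\mathcal U$ are convex, every sample lies in $\mathcal X\times\mathcal U$, and $\bar x_i^+\in\mathcal X_F$ for every final sample $i$.

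**Assumption 4.** The stage cost is nonnegative, it vanishes at the final samples, and $h(x,u)>0$ whenever $x\notin\mathcal X_F$.

If $\mathcal{CS}\ne\mathcal X_F$, define
$$c_F=\min_{i:\ \bar x_i\notin\mathcal X_F}\frac{h_i}{|\bar x_i|_F},\qquad \gamma_F=\min_{P\cap P'=\emptyset}\operatorname{dist}(P,P'),\qquad L_F=\frac{J_{\max}}{\gamma_F},$$
where $P$ and $P'$ range over the convex hulls of nonempty sets of stored states. These hulls are compact and finite in number, so $\gamma_F>0$. Assumption 4 gives $c_F>0$.

**Proposition 4 (Terminal set).** *Let Assumption 3 hold and let $x_0\in\mathcal{CS}$.*

1. *The conclusions of Proposition 1 hold.*
2. *Under Assumption 4, the set $\mathcal X_F$ is exponentially stable on $\mathcal{CS}$. Either $\mathcal{CS}=\mathcal X_F$ and the state never leaves this set, or $0<c_F\le L_F$ and*
$$|x_t|_F\le\frac{L_F}{c_F}\Big(1-\frac{c_F}{L_F}\Big)^t|x_0|_F\qquad\text{for all }t\ge0.$$
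3. *Under Assumption 4, if $h$ is convex, then $\sum_{t\ge0}h(x_t,u_t)\le Q(x_0)$.*

*Proof.* Every $\bar x_i^+$ lies in $\mathcal{CS}$, so part 1 follows from (5) as before. Under Assumption 4, final samples have $J_i=h_i=0$, so $\mathcal X_F\times\{0\}\subseteq\mathcal D$. Hence $(\bar x_i^+,J_i-h_i)\in\mathcal D$ for every $i$. This gives (8), and part 3 follows as in Proposition 3.

For part 2 we may assume $\mathcal{CS}\ne\mathcal X_F$. Since $|\cdot|_F$ is convex and $h_i\ge c_F|\bar x_i|_F$, Step 2 becomes $\sum_i\lambda_ih_i\ge c_F|x|_F$. It remains to prove the analogue of Step 3, namely $Q(x)\le L_F|x|_F$. The last paragraph of the proof of Proposition 2 then applies with $|\cdot|_F$, $c_F$ and $L_F$.

On $\mathcal X_F$ we have $Q=0$, so let $x\in\mathcal{CS}\setminus\mathcal X_F$. Let $z$ be the point of $\mathcal X_F$ nearest to $x$, and let $\mu$ represent $z$ using only final samples. Among the weight vectors that represent $x$, choose $\nu$ to minimize $\|\nu-\mu\|_1$. Separating positive and negative parts, write
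$$\nu-\mu=s(\alpha-\beta),$$
where $s>0$ and $\alpha,\beta$ are weight vectors with disjoint supports. Let $P$ and $P'$ be the convex hulls of the stored states indexed by these two supports.

These hulls are disjoint. Otherwise, some point is represented both by a weight vector $\alpha'$ supported in the support of $\alpha$ and by a weight vector $\beta'$ supported in the support of $\beta$. For small $\varepsilon>0$, each entry of $\nu-\varepsilon(\alpha'-\beta')$ lies between the corresponding entries of $\nu$ and $\mu$. This vector therefore represents $x$ and is closer to $\mu$ by $2\varepsilon$ in the $\ell_1$ norm, a contradiction. Consequently
$$|x|_F=|x-z|=s\,\Big|\sum_i\alpha_i\bar x_i-\sum_i\beta_i\bar x_i\Big|\ge s\gamma_F.$$
Since $\sum_i\mu_iJ_i=0$ and every $J_i\ge0$, we conclude that
$$Q(x)\le\sum_i(\nu_i-\mu_i)J_i\le s\sum_i\alpha_iJ_i\le sJ_{\max}\le L_F|x|_F.\qquad∎$$

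**Remark 2.** Proposition 5 of [5] names the origin as the asymptotically stable object. It must be read as referring to $\mathcal X_F$, as in part 2 above. To see this, take $x_{t+1}=x_t+u_t$, store two trajectories resting at $1$ and $-1$ with zero input, and let $h(x,u)=|x|_F$. The policy is then zero, and every point of $\mathcal X_F=[-1,1]$ is an equilibrium.

## References

[1] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Transactions on Automatic Control*, vol. 31, no. 4, pp. 373–376, 1986.

[2] C. N. Jones and M. Morari, "Polytopic approximation of explicit model predictive controllers," *IEEE Transactions on Automatic Control*, vol. 55, no. 11, pp. 2542–2553, 2010.

[3] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Transactions on Automatic Control*, vol. 63, no. 7, pp. 1883–1896, 2018.

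[4] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks: A computationally efficient approach for linear system," *IFAC-PapersOnLine*, vol. 50, no. 1, pp. 3142–3147, 2017.

[5] U. Rosolia, X. Zhang, and F. Borrelli, "Simple policy evaluation for data-rich iterative tasks," arXiv:1810.06764, 2018.

[6] U. Rosolia and F. Borrelli, "Sample-based learning model predictive control for linear uncertain systems," arXiv:1904.06432, 2019.

[7] B. Houska, M. A. Müller, and M. E. Villanueva, "Control Lyapunov function design via configuration-constrained polyhedral computing," *Automatica*, vol. 188, 112896, 2026.

[8] Y. Li, K. H. Johansson, J. Mårtensson, and D. P. Bertsekas, "Data-driven rollout for deterministic optimal control," arXiv:2105.03116, 2021.

[9] F. Borrelli, A. Bemporad, and M. Morari, *Predictive Control for Linear and Hybrid Systems*. Cambridge University Press, 2017.

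[10] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[11] D. Gale, V. Klee, and R. T. Rockafellar, "Convex functions on convex polytopes," *Proceedings of the American Mathematical Society*, vol. 19, pp. 867–873, 1968.

[12] J. Peña and D. Rodríguez, "Polytope conditioning and linear convergence of the Frank–Wolfe algorithm," arXiv:1512.06142, 2015.

[13] D. Garber and E. Hazan, "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization," *SIAM Journal on Optimization*, vol. 26, no. 3, pp. 1493–1528, 2016.
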